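# Learning Stable Matchings without Confidence Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching platform that does not know its users' utilities must choose matches and prices while it learns. Jagadeesan, Wei, Wang, Jordan, and Steinhardt showed that, with $N$ agents and $T$ rounds, its cumulative Subset Instability can be kept to $\widetilde O(N^{3/2}\sqrt T)$. We give a simpler proof. The platform records one fictitious, highly favorable report for each possible match and then treats average reports as true utilities. The analysis consists of a sum of stability constraints, one exponential tail bound, and the harmonic series. We also give a direct lower bound. With an additional counting argument, we remove the logarithmic gap between the two bounds.

## 1 Introduction

A marketplace that matches customers to providers learns what a match is worth only by trying it. Meanwhile, its mistakes give groups of users a reason to trade elsewhere. Jagadeesan et al. [JWW+21] measure this incentive by *Subset Instability*. Their main theorem bounds its cumulative value by $\widetilde O(N\sqrt{nT})$ when at most $n$ of the $N$ agents arrive per round, and hence by $\widetilde O(N^{3/2}\sqrt T)$ in general. *How much of the usual bandit analysis does this theorem need?*

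The known proof follows the upper confidence bound (UCB) method. One builds confidence sets that are valid in all rounds simultaneously and bounds instability by their widths. One then sums the widths, using the constraint on the total number of matches, and separately accounts for the event that some set fails. We show that a different estimator makes these steps unnecessary.

**Designing the algorithm.** We seed each average with a single large entry. After $k$ entries, the seed contributes a bonus of about $\beta/k$, where UCB would add a multiple of $1/\sqrt k$. The estimates may fall below the true utilities, and we simply pay for the shortfall. This has three consequences.

1. The regret inequality holds for every realization of the noise, so there is no failure event.
2. A shortfall of $x$ requires the accumulated noise to cross the *line* $\beta+xk$. One exponential moment handles all $k$, so there is no union bound over rounds or sample sizes.
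3. The bonuses of each pair form a harmonic series, so it does not matter how the matches are distributed among pairs.

**Theorem 1.1** (Informal; see Theorems 4.1 and 4.3). *For unstructured preferences, choosing stable outcomes for seeded averages incurs $\widetilde O(N\sqrt{nT})$ regret. Every algorithm incurs $\Omega(N\sqrt{nT})$ regret on some instance.*

**Extensions.** The short proof gives the theorem as stated in [JWW+21, Theorem 1.2], but the logarithm hidden in its $\widetilde O$ is larger than that of UCB. Section 5 recovers the UCB logarithm for the same algorithm and then removes it by changing the bonus. The main proof does not use that section. We do not revisit the instance-dependent bounds or structured preferences of [JWW+21].

| Result | Expected regret |
|---|---|
| Confidence sets [JWW+21] | $O(N\sqrt{nT\log(NT)})$ |
| Seeded averages, short proof (Theorem 4.1) | $O(N\sqrt{nT\log N\log T})$ |
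| Seeded averages, refined (Theorem 5.1(a)) | $O(N\sqrt{nT\log T})$ |
| Modified bonus (Theorem 5.1(b)) | $O(N\sqrt{nT})$ |
| Lower bound (Theorem 4.3) | $\Omega(N\sqrt{nT})$ |

*Table 1. Regret bounds. When $n<N$, the bounds from Theorem 5.1 are for arrivals fixed in advance.*

### 1.1 Related work

The closest work is [JWW+21]. The model, the objective, and the idea of choosing a stable outcome for inflated utilities are theirs. Lemma 4.2 is the comparison behind their key lemma, with the assumption of optimism dropped. Later work on Markov matching markets [MWX+22] and matching games [AD25] also uses upper confidence bounds.

Our statistical ingredients come from the bandit literature. Optimistic initial values are a textbook heuristic [SB18]. A bonus proportional to $1/k$ is the Gaussian index of reward-biased maximum likelihood [KB82, LHH+20], for which Liu et al. prove gap-dependent bounds. Controlling line crossings by exponential martingales is classical; see [HRMS20]. Paying for underestimates in expectation is familiar from the analysis of MOSS [AB09, LS20], and the lower bound uses the change of measure of [ACFS02]. Our contribution in Section 4 is to combine these ideas into a shorter proof.

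Section 5 borrows the MOSS bonus, which Ye et al. [YWLL25] apply to combinatorial semi-bandits. Their benchmark is one fixed action, whereas the most dissatisfied coalition depends on the platform's errors. We handle this dependence by counting optimal matchings. The accompanying integration over level sets follows Martin's treatment of greedy lattice animals [Mar02]. We know of no earlier bound for Subset Instability that is tight up to a constant.

## 2 Preliminaries

There are $N\ge2$ agents, each a customer or a provider. A *pair* is an ordered pair $p=(a,b)$ of agents on opposite sides, so there are at most $N^2/2$ pairs. Agent $a$ has utility $u_p=u_a(b)$ for partner $b$ and utility $u_a(a)=0$ for staying single.

For a matching $\mu$, let $\mu(a)$ be the partner of $a$, with $\mu(a)=a$ if $a$ is single. We write $p\in\mu$ if $p=(a,\mu(a))$ for a matched agent $a$. Each matched couple thus contributes two pairs. An *outcome* $(\mu,\tau)$ on a set $A$ of agents is a matching together with transfers $\tau_a$ that sum to zero within each couple and vanish for single agents.

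**Definition 2.1.** An outcome on $A$ is *stable* for utilities $v$ if the payoffs $\pi_a=v_a(\mu(a))+\tau_a$ satisfy
$$\pi_a\ge0\qquad\text{and}\qquad \pi_i+\pi_j\ge v_i(j)+v_j(i)$$
for all agents $a$, customers $i$, and providers $j$ in $A$.

Shapley and Shubik [SS71] proved that a stable outcome exists for every real-valued $v$, and that one is obtained from the assignment linear program and its dual. As in [JWW+21], this fact makes the algorithm well defined. It is the only result we cite in proving the upper bounds.

## 3 Learning Problem and Regret

The true utilities $u_p\in[-1,1]$ are unknown. Each round $t=1,\dots,T$ proceeds as follows.

1. A set $A^t$ of at most $n\le N$ agents arrives. It may depend on the past.
2. The platform chooses an outcome $(\mu^t,\tau^t)$ on $A^t$.
3. For each $p=(a,b)\in\mu^t$, the platform receives a *report* $u_p+\epsilon_{a,t}$.

The noise variables are independent of one another and of everything preceding their report. They are $1$-subgaussian, meaning that $\mathbb E e^{\lambda\epsilon_{a,t}}\le e^{\lambda^2/2}$ for all real $\lambda$.

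**Definition 3.1** ([JWW+21]). The *Subset Instability* of an outcome on $A$ is
$$\operatorname{Instab}(\mu,\tau)=\max_{S\subseteq A}\ \max_{\mu'\text{ a matching on }S}\ \sum_{a\in S}\bigl(u_a(\mu'(a))-u_a(\mu(a))-\tau_a\bigr).$$

The regret is $R_T=\sum_t\operatorname{Instab}(\mu^t,\tau^t)$. Throughout, we write
$$z_+=\max\{z,0\},\qquad L=1+2\ln N,\qquad H=1+\ln T.$$

## 4 Regret Bounds

**Theorem 4.1.** *With $\beta=\sqrt{nTL/H}\,/N$, the algorithm SeededMatch satisfies*
$$\mathbb E R_T\le3N\sqrt{nTLH}.$$
*In particular, its expected regret is $\widetilde O(N^{3/2}\sqrt T)$.*

### 4.1 Algorithm

> **SeededMatch($\beta$).** Give each pair a list containing the single entry $\beta+1$. In every round, let $v_p$ be the average of the list of $p$, choose any outcome on $A^t$ that is stable for $v$, and append each report to its list.

### 4.2 Instability in a single round

**Lemma 4.2.** *Let $(\mu,\tau)$ be stable for $v$, and let $(S,\mu')$ attain the maximum in Definition 3.1. Then*
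$$\operatorname{Instab}(\mu,\tau)\le\sum_{p\in\mu'}(u_p-v_p)_++\sum_{p\in\mu}(v_p-u_p)_+.$$

*Proof.* Adding the stability constraints for the couples and single agents of $\mu'$ gives
$$0\le\sum_{a\in S}\bigl(v_a(\mu(a))+\tau_a-v_a(\mu'(a))\bigr).$$
Add the right side to the sum in Definition 3.1. The transfers cancel, and taking positive parts gives the claim. ∎

### 4.3 Proof of Theorem 4.1

At the start of round $t$, let $k_p$ be the length of the list of $p$, and let $W_p$ be the total noise in its $k_p-1$ reports. Define
$$D_t=\max_p\frac{(|W_p|-\beta)_+}{k_p}.$$
We have
$$v_p-u_p=\frac{\beta+1-u_p+W_p}{k_p},\tag{1}$$
and $|W_p|\le\beta+k_pD_t$. Therefore $-D_t\le v_p-u_p\le D_t+(2\beta+2)/k_p$. A matching contains at most $n$ pairs, so Lemma 4.2 gives
$$R_T\le2n\sum_tD_t+(2\beta+2)Q,\qquad\text{where }Q=\sum_t\sum_{p\in\mu^t}\frac1{k_p}.\tag{2}$$

**Bounding $D_t$.** Fix $x>0$, a pair $p$, and a sign. The quantity $\exp(\pm2xW_p-2x^2(k_p-1))$ starts at $1$. Each round multiplies it by a factor of conditional mean at most $1$, so its expectation is at most $1$. It exceeds $e^{2\beta x}$ whenever $\pm W_p>\beta+xk_p$. Markov's inequality, summed over pairs and signs, gives $\Pr(D_t>x)\le N^2e^{-2\beta x}$. Hence
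$$\mathbb E D_t\le\int_0^\infty\min\{1,N^2e^{-2\beta x}\}\,dx=\frac{L}{2\beta}.$$

**Bounding $Q$.** Each pair contributes at most $1+\frac12+\dots+\frac1T\le H$, so $2Q\le N^2H$. Trivially $2Q\le2nT$ as well, and the two bounds together give $2Q\le N\sqrt{2nTH}$.

Substituting into (2),
$$\mathbb E R_T\le\frac{nTL}{\beta}+\beta N^2H+N\sqrt{2nTH}.$$
Since $L>2$, each term is at most $N\sqrt{nTLH}$. ∎

**Remark (unknown $n$ and $T$).** The seed can be reset in each nonempty round to $\beta_t+1$, where $\beta_t=\sqrt{|A^t|\,t}/N$. For a given $t$ there are at most $N$ possible seeds, so the same argument gives $\Pr(\beta_tD_t>y)\le N^3e^{-2y}$. Thus $\mathbb E[|A^t|D_t]\le N\sqrt{n/t}\,(1+3\ln N)/2$. Since $\beta_t\le\sqrt{nT}/N$, summing over rounds gives regret $O(N\sqrt{nT}\log(NT))$ without knowledge of $n$ or $T$.

### 4.4 A matching lower bound

**Theorem 4.3.** *Let $4\le n\le N$ and $T\ge N^2/n$. There is a market of $N$ agents, with a fixed arrival sequence and standard Gaussian noise, in which every algorithm has $\mathbb E R_T\ge N\sqrt{nT}/1300$ for some utilities.*

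The idea is to give each customer a random favorite provider. We allow favorites to coincide, which loses only a constant fraction of the welfare and keeps the customers independent. The proof is in Appendix A.

## 5 Extensions: Removing the Logarithms

In this section, assume that each $A^t$ is contained in a set of at most $n$ agents that is fixed in advance and may depend on $t$. This covers every predetermined arrival sequence. For $n=N$, it is no restriction.

**Theorem 5.1.**

*(a) SeededMatch with $\beta=3\sqrt{nT/H}\,/N$ satisfies $\mathbb E R_T\le6N\sqrt{nTH}$.*

*(b) Let $m=nT/N^2$ and $b_k=2\sqrt{(\ln(m/k))_+/k}$. Set $v_p=1$ if $p$ has no reports. Otherwise, let $k$ be the largest power of two not exceeding its number of reports, and let $v_p$ be the mean of its first $k$ reports plus $b_k$. Choosing a stable outcome for $v$ in each round gives $\mathbb E R_T\le18N\sqrt{nT}$.*

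The factor $L$ in Theorem 4.1 came from charging every agent for the worst estimate on the platform. A coalition, however, deviates to a matching that is optimal for the *true* utilities, and there are few such matchings.

**Lemma 5.2.** *Suppose random utilities $v$ satisfy*
$$\Pr(u_p-v_p>x\text{ for all }p\in F)\le q(x)^{|F|}$$
*for every $x>0$ and every set $F$ of pairs. Let $(\mu,\tau)$ be stable for $v$ on a subset of a fixed set of at most $n$ agents. Then*
$$\mathbb E\operatorname{Instab}(\mu,\tau)\le n\int_0^\infty\min\{1,5\sqrt{q(x)}\}\,dx+\mathbb E\sum_{p\in\mu}(v_p-u_p)_+.$$

*Proof.* Label the possible couples in the fixed set by distinct powers of two. Rank matchings by total true utility, breaking ties by total label. Call a matching *canonical* if it ranks highest among those that match exactly the same agents. Three facts follow.

- The maximizer $\mu'$ in Definition 3.1 can be taken canonical.
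- At most $\binom n{2s}$ canonical matchings have $s$ couples.
- Every submatching of a canonical matching is canonical, since improving the part would improve the whole.

Fix $x>0$. Call a couple *low* if one of its two pairs has $u_p-v_p>x$. Let $Y_x$ be the largest number of low couples in a canonical matching. By the third fact, at least $2^{Y_x}$ canonical matchings consist entirely of low couples. Any $s$ given disjoint couples are all low with probability at most $(2q(x))^s$. Hence
$$\mathbb E\,2^{Y_x}\le\sum_{s\ge0}\binom n{2s}(2q(x))^s\le\bigl(1+\sqrt{2q(x)}\bigr)^n.$$
Jensen's inequality gives $2\,\mathbb E Y_x\le2n\sqrt{2q(x)}/\ln2\le5n\sqrt{q(x)}$. Also $2Y_x\le n$. Every canonical $\mu'$ satisfies
$$\sum_{p\in\mu'}(u_p-v_p)_+\le\int_0^\infty2Y_x\,dx,$$
so the claim follows from Lemma 4.2. ∎

Appendix B derives Theorem 5.1 from this lemma.

## 6 Do Adaptive Arrivals Cost a Logarithm?

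For predetermined arrivals with $n\ge4$ and $T\ge N^2/n$, Theorems 4.3 and 5.1 show that the minimax regret is $\Theta(N\sqrt{nT})$. If $n$ is much smaller than $N$ and arrivals react to past reports, an adversary can keep presenting the pairs that the platform underestimates most. Theorem 4.1 shows that this costs at most a logarithmic factor. We do not know whether any such factor is necessary.

## A Proof of Theorem 4.3

Set
$$K=\lfloor n/2\rfloor\ge2,\qquad g=\lfloor N/(2K)\rfloor,\qquad \ell=\lfloor T/g^2\rfloor,\qquad \delta=\tfrac18\sqrt{K/\ell}.$$
Since $T/g^2\ge4K^2/n\ge K$, we have $\ell\ge K$ and $\delta\le1/8$.

Form $g$ groups of $K$ customers and $g$ groups of $K$ providers. Each customer group meets each provider group for one block of $\ell$ rounds. There are no other arrivals. Every customer has an independent, uniformly random favorite in each provider group, for whom her utility is $\delta$. All other utilities are zero.

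Fix a block. The optimal welfare in one round is $\delta$ times the number of distinct favorites. Its expectation is
$$\delta K\bigl(1-(1-1/K)^K\bigr)\ge\delta K(1-1/e)\ge\tfrac{10}{16}\delta K.$$

Now fix a customer $i$ in the block, and condition on all favorites except hers in this provider group. Let $\mathbb P_j$ be the law of the interaction when that favorite is $j$, and $\mathbb P_0$ the law when she has none in the group. Let $M_j$ count her matches with $j$, so that $\sum_jM_j\le\ell$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\delta^2\mathbb E_0M_j/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we get
$$\mathbb E_jM_j\le\mathbb E_0M_j+\frac{\ell\delta}{2}\sqrt{\mathbb E_0M_j}.$$
Averaging over $j$ and using concavity, her expected number of matches with her favorite is at most
$$\frac\ell K+\frac{\ell\delta}2\sqrt{\frac\ell K}\le\frac9{16}\ell.$$

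Taking $S=A^t$ in Definition 3.1 shows that instability is at least the lost welfare. Each block therefore contributes at least $\delta K\ell/16$ in expectation. Since $gK\ge N/4$, $K\ge n/3$, and $g^2\ell\ge T/2$, the total is at least
$$\frac{gK\sqrt{K\,g^2\ell}}{128}\ge\frac{N\sqrt{nT}}{512\sqrt6}\ge\frac{N\sqrt{nT}}{1300}.$$
Some choice of favorites attains at least this average. ∎

## B Proof of Theorem 5.1

Different pairs receive independent noise within a round. Products over pairs of the exponential supermartingales in Section 4.3 are therefore again supermartingales.

Let $W_{p,k}$ be the total noise in the first $k$ reports on $p$, or in all its reports if there are fewer than $k$. Stopping each factor after a prescribed number of reports gives, for fixed real $\lambda_p$ and fixed integers $r_p\ge0$,
$$\mathbb E\exp\Bigl(\sum_p\lambda_pW_{p,r_p}\Bigr)\le\exp\Bigl(\sum_p\lambda_p^2r_p/2\Bigr).\tag{3}$$
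In particular, $\mathbb E W_{p,k}^2\le k$, and $\Pr(W_{p,k}>kx)\le e^{-kx^2/2}$ for $x>0$.

### B.1 Part (a)

Suppose $u_p-v_p>x$ for all $p$ in a set $F$. By (1),
$$\prod_{p\in F}\exp\bigl(-2xW_p-2x^2(k_p-1)\bigr)\ge e^{2\beta x|F|}.$$
The product has mean at most $1$, so Lemma 5.2 applies with $q(x)=e^{-2\beta x}$. Its first term is at most $5n/\beta$ per round.

For its second term, (1) gives $(v_p-u_p)_+\le(\beta+2)/k_p+|W_p|/k_p$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\sum_{p\in\mu^t}\frac{|W_p|}{k_p}\le\Bigl(nT\sum_p\sum_{k=1}^T\frac{\mathbb E W_{p,k-1}^2}{k^2}\Bigr)^{1/2}\le N\sqrt{nTH/2}.$$
Using the bounds on $Q$ from Section 4.3,
$$\mathbb E R_T\le\frac{5nT}\beta+\frac{\beta N^2H}2+N\sqrt{2nTH}+N\sqrt{nTH/2}\le6N\sqrt{nTH}.\qquad∎$$

### B.2 Part (b)

Write $B=N\sqrt{nT}=nT/\sqrt m=N^2\sqrt m$. Sums over $k$ below range over $1,2,4,\dots$. Comparing each term with an integral over $[k/2,k]$ gives
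$$\sum_k ke^{-kx^2/2}\le2\int_0^\infty e^{-sx^2/2}ds=\frac4{x^2},\qquad
\sum_k k^2e^{-kx^2/2}\le\frac83\int_0^\infty se^{-sx^2/2}ds\le\frac{11}{x^4}.$$

**Underestimates.** A pair without reports is not underestimated. Thus $u_p-v_p>x$ implies $-W_{p,k}>k(b_k+x)$ for some power of two $k$. Fix a power of two $r_p$ for each $p\in F$, and apply Markov's inequality to (3) with $\lambda_p=-(b_{r_p}+x)$ on $F$ and $\lambda_p=0$ elsewhere. Summing over the choices of $(r_p)$ shows that Lemma 5.2 applies with
$$q(x)=\sum_ke^{-k(b_k+x)^2/2}\le\sum_k\frac{k^2}{m^2}e^{-kx^2/2}\le\frac{11}{m^2x^4}.$$
Over all rounds, its first term contributes at most
$$nT\int_0^\infty\min\Bigl\{1,\frac{17}{mx^2}\Bigr\}dx=2\sqrt{17}\,B.$$

**Overestimates.** The first match of each pair costs at most $2$, for a total of at most $2\min\{nT,N^2/2\}\le\sqrt2B$. In a later match whose estimate uses $k$ reports,
$$(v_p-u_p)_+\le m^{-1/2}+b_k+\bigl(W_{p,k}/k-m^{-1/2}\bigr)_+.$$
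The first term sums to at most $B$. For each pair, a given $k$ is used in at most $k$ matches. Since $b_s$ is nonincreasing in $s$, the other two terms contribute, per pair and in expectation, at most
$$\sum_kkb_k\le2\int_0^m b_s\,ds=4\sqrt{2\pi m}
\qquad\text{and}\qquad
\int_{m^{-1/2}}^\infty\sum_kke^{-kx^2/2}\,dx\le4\sqrt m.$$
There are at most $N^2/2$ pairs, so
$$\mathbb E R_T\le\bigl(2\sqrt{17}+\sqrt2+1+2\sqrt{2\pi}+2\bigr)B\le18B.\qquad∎$$
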